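# Elastic Hyperparameter Tuning under a Hard Deadline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hyperparameter tuning job in the cloud has a deadline and a budget, and it may resize its cluster as it runs. The best way to spend the budget depends on how rare good configurations are, how quickly learning curves converge, and how training scales with parallel resources. A tuner usually knows none of these. Dunlap et al. formulated this problem and proposed SEER for it. Their analysis leaves open how close any tuner can come to an expert who knows all three.

We determine the price of this ignorance when the tuner gets *no extra time* and may lose *no accuracy*. Suppose that an informed policy reaches a given error by time $T$ with budget $B$. We give one parameter-free policy, TAPER, that reaches the same error by the same time with budget $O(B\log^3 B)$, without being told $T$. This holds for every convergence rate, every doubling distribution of final losses, and every scaling function that is concave on a log–log plot. We prove that $\Omega(B\log^3B)$ is necessary, even when scaling is known to follow Amdahl's law. We also show that fixed clusters can need budget $\Omega(B^2)$, that portfolios of independent successive halving brackets lose a superpolylogarithmic factor, and that without the condition on scaling every policy loses a polynomial factor.

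## 1 INTRODUCTION

A tuning job begins with many candidate configurations and ends with one trained model. Candidates can be trained side by side with no loss of efficiency, but giving more resources to one candidate yields diminishing returns. The best cluster size therefore changes over the course of a job, and the cloud lets a tuner act on this.

Dunlap et al. [5] turned this observation into an optimization problem: maximize accuracy given a deadline $T$ and a budget $B$ of resource-time. Their algorithm, SEER, runs brackets of successive halving at several levels of parallelism and moves trials between them. It does not know the distribution $F$ of final losses, the convergence rate $\gamma$, or the scaling function $\lambda$. They give a sufficient condition for SEER to return a good model, and remark that an algorithm which knew $F$, $\gamma$ and $\lambda$ would do better. We ask how much better.

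The comparison is most meaningful at the same deadline. If the deadline may be doubled, Brent's scheduling argument [4] moves an elastic run onto a fixed cluster of about $B/T$ resources, by slowing it down whenever it asks for more. A guarantee that stretches the deadline therefore says little about elasticity. At a hard deadline, however, the usual ways of adapting to unknown parameters fail. Once scaling has saturated, lost time cannot be bought back. A tuner cannot profile first, restart with a doubled guess, or wait for the end of a stage to promote a trial.

We make three contributions. First, we characterize the smallest budget with which an informed policy can meet a deadline, up to constant factors. Second, we show that adapting to the unknown quantities multiplies this budget by $\Theta(\log^3B)$ in the worst case and costs no time. The optimal rule is simple: at time $t$, the trial of rank $r$ receives resources proportional to $1/(rt)$. Third, we prove that two features which Dunlap et al. supported by experiment are necessary for such a guarantee. These are resizing the cluster and going beyond independent brackets.

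The upper bound rests on two facts. Under log–log concave scaling, the cheapest informed schedule never enlarges its cluster, so it uses at most $B/t$ resources at time $t$. Allocation by rank then keeps every trial that still matters at least as far along as that schedule, at every instant.

## 2 RELATED WORK

**Successive halving** [8, 7] discards poorly performing trials in rounds. **Hyperband** [9] runs several instances of it and is analyzed in the model with $F$ and $\gamma$ that we use. Its guarantees concern total training effort and involve no deadline. **ASHA** [10] and **HyperSched** [12] run on a fixed cluster, and **RubberBand** [15] lowers the cost of a given elimination plan on an elastic one. **SEER** [5] is the closest work, and our setting is taken from it.

Thananjeyan et al. [17] study stochastic best arm identification with a fixed resource and a known scaling function. Their running time is within a subpolynomial factor of a lower bound. In [18] they impose a deadline on the number of rounds, with any number of samples allowed per round. In our setting a trial's epochs must be trained in order, which is the source of the difficulty.

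Several of our tools have earlier forms. Allocation in inverse proportion to rank appears in best arm identification [1], in parameter-free optimization [3], and in multi-fidelity optimization [6]. Luby et al. [14] showed that one logarithmic factor is the price of restarting an algorithm whose run-time distribution is unknown. Our lower bounds use the idea, found there and in Streeter [16], of comparing each run's chance of success with its cost. The fact that a job should speed up as it becomes less likely to be still running is familiar from voltage scaling [13]. Budget-optimal GPU allocation for known speedup functions is studied in [11]. To our knowledge, none of this work gives a parameter-free guarantee at an unchanged deadline, or a matching lower bound.

## 3 METHOD

### 3.1 Overview

A *trial* is a configuration $x$ drawn at random from the search space, together with its partly trained model. A trial that holds $p\in\{0,1,2,\dots\}$ resources costs $p$ per unit time and advances at $\lambda(p)$ epochs per unit time. As in [5], $\lambda(1)=1$, $\lambda$ is nondecreasing, and $\lambda(p)/p$ is nonincreasing. We set $\lambda(0)=0$. Every epoch thus costs at least 1.

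When a trial completes epoch $w$, its loss $\ell(x,w)\in[0,1]$ is reported and a checkpoint is saved. A *policy* learns about configurations only through these reports. It may randomize, start new trials, pause and resume them, and change its allocation at finitely many instants of its choice. A policy with budget $B$ never spends more than $B$, whatever it observes. We write $\widehat\ell(T)$ for the smallest loss reported by time $T$.

Algorithm 1 describes TAPER (Time-And-rank Proportioned Elastic Resources). Its only input is the budget.

> **Algorithm 1** TAPER
>
> **Require:** budget $B\ge16$.
>
> 1. Let $m$ be the largest integer with $2^{m+1}(m+2)^3\le B$, and set $b=2^m$.
> 2. Sample disjoint *pools* of $1,2,4,\dots,b$ trials.
> 3. Divide time into the stages $[0,1/b)$ and $[2^k/b,\,2^{k+1}/b)$ for $k=0,\dots,2m-1$. During a stage of length $\tau$, set $P=b/\tau$.
> 4. Whenever a stage begins or a loss is reported, rank the trials of each pool by their latest loss, lowest first. Trials with no report come last, and ties are broken by index. Give $\lfloor 2P/r\rfloor$ resources to the trial of rank $r$.
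> 5. When the deadline arrives, **return** the best checkpoint so far.

The pools hedge over how many configurations must be sampled. The ranks hedge over how many trials look as good as the eventual winner. The stages hedge over how long those trials remain hard to tell apart.

### 3.2 Example

With $b=8$, the stages have lengths $\frac18,\frac18,\frac14,\frac12,1,2,4$, and $P$ takes the values $64,64,32,16,8,4,2$. During $[1,2)$, the trials in the pool of size four receive $16,8,5,4$ resources in order of rank. During $[4,8)$, those in the pool of size eight receive $4,2,1,1,0,0,0,0$. A paused trial resumes if its rank improves enough.

### 3.3 Comparison with Prior Work

Like SEER, TAPER has geometrically growing stages, a shrinking cluster, and unequal parallelism within a stage. It differs in three ways. It keeps pools of many sizes. It promotes a trial as soon as its rank changes. Its allocation does not depend on the deadline, so one run serves all deadlines.

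## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. We begin with the cost.

**Fact 1.** *Algorithm 1 spends at most $B$.*

We now describe the problems we consider. Each configuration has a terminal loss $\ell^\infty(x)=\lim_w\ell(x,w)$. Let $F$ be its distribution function under random sampling, let $\ell^\star$ be the infimum of the support, and put $G(z)=F(\ell^\star+z)$. Let $\gamma$ be a nonincreasing sequence with $\gamma(0)=1$ and limit 0. A *problem* is a distribution over loss sequences. The class $\mathcal P(F,\gamma)$ consists of all problems with terminal law $F$ that satisfy
$$|\ell(x,w)-\ell^\infty(x)|\le\gamma(w)\qquad\text{for all }w\ge1.$$
Learning curves may cross and need not be monotone.

We use two conditions.

* $F$ is **$\kappa$-doubling** if $G(2z)\le\kappa G(z)$ for all $z>0$. This covers the families $G(z)\asymp z^\beta$ studied in [9].
* $\lambda$ is **regular** if it extends to $[1,\infty)$ so that $f(y)=\ln\lambda(e^y)$ is concave with slopes in $[0,1]$. In particular, each doubling of resources multiplies the speed by no more than the previous doubling did.

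Regular functions include $p^\alpha$ for $0\le\alpha\le1$, $\min\{p,p_{\max}\}$, $1+\ln p$, and Amdahl's law [2],
$$\lambda_\sigma(p)=\frac{1}{\sigma+(1-\sigma)/p}.$$

Fix $T\ge1$ and $0<\varepsilon<1-\ell^\star$. A policy *succeeds* if $\widehat\ell(T)\le\ell^\star+\varepsilon$. Our benchmark is the **informed budget** $B^\star(T,\varepsilon)$. It is the infimum of the budgets with which some policy succeeds with probability at least $1/2$ on every problem in $\mathcal P(F,\gamma)$. That policy may be fully adaptive and may be designed for $F$, $\gamma$, $\lambda$, $T$ and $\varepsilon$.

**Theorem 2.** *Let $F$ be $\kappa$-doubling, let $\lambda$ be regular, and let $\gamma$ be arbitrary. For $\delta\in(0,1)$, put $Q=384\,\kappa^3\ln(2/\delta)\,B^\star(T,\varepsilon)$. If*
$$B\ \ge\ 4Q\,(\log_2Q+3)^3,$$
*then on every problem in $\mathcal P(F,\gamma)$, TAPER satisfies $\widehat\ell(T)\le\ell^\star+\varepsilon$ with probability at least $1-\delta$.*

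The deadline and the error in the conclusion are exactly those of the benchmark. The whole cost of adaptation falls on the budget.

Each of the three hedges contributes one logarithm. Our second theorem shows that none of them can be removed. Given $\lambda$, call a problem *$(T,\varepsilon,B)$-feasible* if it lies in a class $\mathcal P(F,\gamma)$ with $F$ 9-doubling and $B^\star(T,\varepsilon)\le B$. Call a policy *$(T,\varepsilon,B)$-universal* if it succeeds with probability at least $1/2$ on every such problem. A universal policy may depend on $\lambda$, $T$, $\varepsilon$ and $B$.

**Theorem 3.** *Let $\lambda=\lambda_\sigma$ with $0<\sigma<1$. There is $c_\sigma>0$ such that, for every sufficiently large $B$, there are $T$ and $\varepsilon$ for which every $(T,\varepsilon,B)$-universal policy has budget at least $c_\sigma B\log^3B$.*

For regular scaling, the worst-case price of universality is therefore $\Theta(\log^3B)$. The lower bound allows the policy to know $\lambda$ and $T$, and TAPER knows neither. Profiling the scaling function thus cannot improve the worst-case order.

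Our last theorem concerns simpler designs and more general scaling. A *fixed cluster* of $R$ resources is paid for throughout $[0,T]$ and costs $RT$. A *bracket* samples its own trials at the start and follows a preset list of stages. Each stage has a duration, a number of survivors, and a common number of resources per survivor. Only the choice of survivors depends on their losses. A *portfolio* is a collection of brackets chosen, possibly at random, before any loss is seen. The elastic Hyperband baseline of [5] is an example.

**Theorem 4.** *Each statement holds for an unbounded set of values of $B$, with suitable $T$ and $\varepsilon$.*

*(a) If $\lambda(p)=1$ for all $p\ge1$, every $(T,\varepsilon,B)$-universal policy on a fixed cluster costs $\Omega(B^2)$. For $\lambda_\sigma$ with fixed $0<\sigma<1$, it costs $\Omega(B^{3/2})$. Both bounds hold even if $F$ and $\gamma$ are known.*

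*(b) Fix $\rho\ge1$. There is a regular $\lambda$, depending on $B$, for which a portfolio needs budget $B\cdot2^{\Omega(\sqrt{(\log B)/\rho})}$ to reach error $\varepsilon$ with probability $1/2$ on every $(T,\varepsilon,B)$-feasible problem, even if it may run until time $\rho T$.*

*(c) There is a concave $\lambda$, depending on $B$, for which every $(T,\varepsilon,B)$-universal policy has budget $\Omega(B^{6/5})$.*

Part (c) shows that regularity cannot be replaced by ordinary concavity in Theorem 2. The exponent 2 in part (a) is the largest possible for regular scaling. Indeed, we may assume $T\le b$, since TAPER stops at time $b$. By Lemma 6 below, the proof of Theorem 2 is unaffected if $P$ is capped at $b^2/T$. The capped policy fits on a fixed cluster that costs $O(b^2\log^2b)$.

## 5 CONCLUSION

**Limitations:** As in the analysis of SEER, configurations are sampled at random, all trials share one scaling function, and reallocation is free. The last assumption matters more here, because TAPER may reallocate after every report. Theorem 2 assumes that $F$ is doubling, and we do not know whether this is needed. The benchmark is the best guarantee over $\mathcal P(F,\gamma)$, and a policy that knew the full distribution of learning curves could do better. We have not optimized constants or run experiments.

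**Summary:** Under these assumptions and regular scaling, a tuner that knows only its budget can match an informed expert in both accuracy and finishing time. The price is a factor $\Theta(\log^3B)$ in cost. Neither a fixed cluster nor a portfolio of independent brackets can offer this guarantee.

## A PROOFS OF THEORETICAL RESULTS

*Proof of Fact 1.* The pool of size $2^j$ uses at most $2P\sum_{r\le2^j}1/r\le2P(j+1)$ resources. Each stage therefore costs at most $b(m+1)(m+2)$. There are $2m+1$ stages, so the total is at most $2b(m+2)^3\le B$. At most $B$ epochs are completed, so there are finitely many reallocations. □

Theorem 2 requires three lemmas. The *gap* of a trial is $\Delta=\ell^\infty(x)-\ell^\star$. It has distribution function $G$, which vanishes on negative arguments. Define
$$g(w)=\max\{\varepsilon,\gamma(\lfloor w\rfloor)\},\qquad a(W)=G(\varepsilon-\gamma(W)).$$
A trial with $\Delta\le\varepsilon-\gamma(W)$ is certain to reach the target at epoch $W$, and $a(W)$ is the probability of drawing one.

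A *schedule* for $W$ epochs is a step function $p:[0,W)\to[1,\infty)$ that gives the parallelism at each level of progress. It is *integral* if its values are integers. A *profile* $N(w)$ gives the number of trials at progress $w$. We define
$$\text{duration}=\int_0^W\frac{dw}{\lambda(p(w))},\qquad \text{cost}=\int_0^W N(w)\frac{p(w)}{\lambda(p(w))}\,dw,$$
and call $N(w)p(w)$ the *cluster size*. Let
$$H=\inf\ \frac1{a(W)}\int_0^W G(g(w))\frac{p(w)}{\lambda(p(w))}\,dw,\tag{1}$$
where the infimum is over integers $W\ge1$ with $a(W)>0$ and integral schedules of duration at most $T$. An empty infimum is $\infty$.

The first lemma identifies the informed budget. It does not require $\lambda$ to be regular.

**Lemma 5.** *If $F$ is $\kappa$-doubling, then $H/16\le B^\star(T,\varepsilon)\le12\kappa^2H$.*

*Proof.* For the upper bound, take $W$ and a schedule with value $H'$ in (1). Run $\lceil2/a(W)\rceil\le3/a(W)$ trials on this schedule. After epoch $w$, drop those whose loss exceeds $\ell^\star+\varepsilon+\gamma(w)$. Survivors have $\Delta\le\varepsilon+2\gamma(w)\le4g(w)$, so the expected cost is at most $3\kappa^2H'$. A trial with $\Delta\le\varepsilon-\gamma(W)$ is never dropped, and one is drawn with probability at least $1-e^{-2}$. Stop if the cost would exceed $12\kappa^2H'$. By Markov's inequality, the success probability is at least $1-e^{-2}-1/4>1/2$.

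For the lower bound, suppose that a policy with budget $B$ succeeds with probability at least $1/2$ throughout $\mathcal P(F,\gamma)$. By right continuity of $G$, choose $\varepsilon'\in(\varepsilon,1-\ell^\star)$ so that $a'(w):=G(\varepsilon'-\gamma(w))$ satisfies
$$a'(w)\le a(w)+\frac1{16B}\qquad\text{for all integers }0\le w\le B.\tag{2}$$
Put $d(w)=\max\{\varepsilon',\gamma(w)\}$, and consider the problem
$$\ell(x,w)=\min\big\{1,\ \ell^\star+\Delta+\gamma(w),\ \ell^\star+\max\{\Delta,d(w)\}\big\}.$$
This loss lies between $\ell^\infty$ and $\ell^\infty+\gamma(w)$, so the problem belongs to the class.

Call a trial *undecided* after $w$ epochs if $\varepsilon'-\gamma(w)<\Delta\le d(w)$. These events decrease with $w$ and have probability $G(d(w))-a'(w)$. All undecided trials report the same value, $\min\{1,\ell^\star+d(w)\}$, which misses the target. A trial with $\Delta>d(w)$ never reaches the target. A successful trial must therefore have become decided through $\Delta\le\varepsilon'-\gamma(w)$.

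Fix a trial $i$, and condition on the policy's randomness and on all other curves. Consider the run in which $i$ always reports the undecided value. Let $W_i\le B$ be the number of epochs it completes by time $T$ in that run, and let $p_i$ be its schedule. The real run agrees with this one until $i$ is decided. Hence $i$ succeeds with conditional probability at most $a'(W_i)$.

Let $W^\circ$ be the first $w$ with $a'(w)\ge G(\varepsilon')/2$, or $\infty$ if there is none, and put $V_i=\min\{W_i,W^\circ\}$. Then $a'(W_i)\le2a'(V_i)$. After any $w<V_i$ epochs, the trial is undecided with probability at least $G(d(w))/2\ge G(g(w))/2$. Its conditional expected cost is therefore at least $C_i/2$, where
$$C_i=\int_0^{V_i}G(g(w))\frac{p_i(w)}{\lambda(p_i(w))}\,dw.$$
Summing over trials gives $\sum_i\mathbb E\,a'(V_i)\ge1/4$ and $\sum_i\mathbb E\,C_i\le2B$. So for some $i$ and some outcome, $a'(V_i)>0$ and $C_i\le8B\,a'(V_i)$.

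Since $a'(0)=0$, this outcome has $V_i\ge1$. The first epoch alone gives $C_i\ge1$, so $a'(V_i)\ge1/(8B)$. Now (2) gives $a(V_i)\ge a'(V_i)/2$, and $H\le C_i/a(V_i)\le16B$. □

The second lemma shows that one capacity curve accommodates every informed plan without delay. Regularity is used only here.

**Lemma 6.** *Let $\lambda$ be regular, and let $N$ be a nonincreasing step function with values in $[1,b]$. Suppose that some schedule has duration at most $T$ and cost at most $b$. Then there is a schedule of duration at most $\min\{T,b\}$ whose cluster size at each time $t$ is at most*
$$\min\big\{b/t,\ \max\{b,\,b^2/T\}\big\}.$$

*Proof.* Split $[0,W)$ into finitely many consecutive pieces on which both $N$ and the given schedule are constant. Let $\bar p$ be the largest value of that schedule. Treat the parallelism $p_k\in[1,\bar p]$ of each piece as a variable. Write $N_k$ for its profile value, $\tau_k$ for its duration, and $P_k=N_kp_k$ for its cluster size. Among the choices with $\sum_k\tau_k\le T$, minimize the cost $\sum_kP_k\tau_k$. Break ties by minimizing $\Phi=\sum_kP_k^2\tau_k$. A minimizer exists by compactness, and it costs at most $b$.

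We claim that no two pieces $i,j$ have both $p_i<p_j$ and $P_i<P_j$. Suppose that they do. Let $e_i$ be the right derivative of $f$ at $\ln p_i$, and let $e_j$ be its left derivative at $\ln p_j$. By concavity, $1\ge e_i\ge e_j\ge0$. There are three cases.

* If $e_i=0$, then $\lambda$ is constant on $[p_i,p_j]$. Lowering $p_j$ reduces the cost and preserves the duration.
* If $e_j=1$, then $\lambda(p)/p$ is constant on $[p_i,p_j]$. Raise $p_i$ and lower $p_j$ so as to transfer a little time from piece $i$ to piece $j$. The cost and duration are unchanged, and $\Phi$ changes at rate $P_i^2-P_j^2<0$.
* Otherwise $e_i>0$ and $e_j<1$. Choose $\theta\in(1,P_j/P_i)$. Raise $\ln p_i$ by $\theta h/\tau_i$ and lower $\ln p_j$ by $h/\tau_j$. At $h=0$, the duration has right derivative $e_j-\theta e_i<0$. The cost has right derivative $\theta P_i(1-e_i)-P_j(1-e_j)<0$.

Each case contradicts the choice of the minimizer, which proves the claim.

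Now let $i<j$, so that $N_i\ge N_j$. If $P_i<P_j$, then $p_i<p_j$, which the claim forbids. If $p_j<p_i$, then $P_j<P_i$, which it also forbids. So the cluster size is nonincreasing and the parallelism is nondecreasing.

The cost incurred by time $t$ is then at least $t$ times the current cluster size, so that size is at most $b/t$. The cluster size is always at least 1, so the duration is at most $b$.

It remains to bound $P_1$. If $p_1=1$, then $P_1\le b$. If $p_1>1$, the duration must equal $T$. Otherwise we could lower $p_1$ slightly, which does not raise the cost and strictly lowers $\Phi$. Since $P_k\ge p_k\ge p_1$ for all $k$, we get $p_1T\le b$, and hence $P_1=N_1p_1\le b^2/T$. □

The third lemma shows that allocation by rank keeps pace with such a schedule, although it compares trials that have trained for different numbers of epochs.

**Lemma 7.** *Consider one pool of TAPER, with gaps $\Delta_1,\dots,\Delta_n$. Let $N$ be a step function with $N(w)\ge\#\{i:\Delta_i\le6g(w)\}$ for all $w<W$. Suppose that a schedule has duration $T'\le b$ and cluster size at most $\min\{b/t,b^2\}$ at each time $t$. Then every trial in the pool with $\Delta_i\le\varepsilon$ completes $W$ epochs by time $T'$.*

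*Proof.* Let $v(t)$ be the progress of the schedule, and let $w_i(t)$ be the progress of trial $i$ under TAPER. Let $s_i$ be the first integer $w$ with $\Delta_i>2g(w)$, or $\infty$ if there is none. Since $g(0)=1$, we have $s_i\ge1$. We prove that
$$w_i(t)\ge\min\{v(t),s_i\}\qquad\text{for all }i\text{ and all }t\le T'.\tag{3}$$
This suffices, because $\Delta_i\le\varepsilon$ implies $s_i=\infty$.

Split $[0,T']$ into finitely many intervals on which TAPER's allocation, $\lfloor v(t)\rfloor$, $N(v(t))$ and $p(v(t))$ are all constant. Inequality (3) holds at time 0. Suppose that it holds at the start of an interval, and write $v$ and $g=g(v)$ for the values there. Call $i$ a *contender* if $s_i>v$, that is, if $\Delta_i\le2g$. All other trials satisfy (3) from now on.

We claim that every contender has rank at most $N(v)$. If $v<1$, this holds because $N(v)\ge n$. Otherwise, a contender has completed at least $\lfloor v\rfloor\ge1$ epochs, so its latest loss is at most $\ell^\star+3g$. A trial $j$ with $\Delta_j>6g$ has $s_j\le v$, so by (3) it has completed at least $s_j$ epochs. Its latest loss is therefore at least
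$$\ell^\star+\Delta_j-\gamma(s_j)>\ell^\star+\Delta_j/2>\ell^\star+3g.$$
Only trials with gap at most $6g$ can rank ahead of a contender, which proves the claim.

By construction, TAPER has $P\ge\min\{b/t,b^2\}\ge N(v)p(v)$. A contender of rank $r$ thus has $P/r\ge p(v)\ge1$, and it receives $\lfloor2P/r\rfloor\ge p(v)$ resources. It advances at least as fast as $v$, so (3) holds through the end of the interval. □

We can now prove the upper bound.

*Proof of Theorem 2.* By Lemma 5, $H\le16B^\star<\infty$. Choose $W$ and a schedule with value at most $2H$ in (1). Put $a=a(W)$ and $L=\ln(2/\delta)$. Since $L/a>1/2$, there is a power of two $n\ge1$ with $L\le na<2L$. Define
$$N(w)=\min\{n,\ 6\kappa^3nG(g(w))\}.$$
This profile is nonincreasing. It is at least 1 because $G(g(w))\ge a$. Its cost under the chosen schedule is at most $6\kappa^3na\cdot2H\le24\kappa^3LH\le Q$.

The assumption on $B$ gives $m\ge\lceil\log_2Q\rceil$, so $b\ge Q$. Since $N=n$ during the first epoch, we also have $n\le Q\le b$. Hence TAPER has a pool of size $n$.

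Generate the gaps in this pool from independent uniform variables $U_i$, so that $\Delta_i\le z$ exactly when $U_i\le G(z)$. With probability at least $1-e^{-L}$, some trial has $\Delta_i\le\varepsilon-\gamma(W)$.

A binomial variable with mean at most $\mu$ exceeds $3\mu$ with probability at most $e^{-\mu}$. So, except with probability $\sum_{k\ge1}e^{-2^kL}\le e^{-L}$, we have $\#\{i:U_i\le2^ka\}\le3n2^ka$ for all $k\ge1$. It follows that $\#\{i:\Delta_i\le z\}\le6nG(z)$ whenever $G(z)\ge a$. Since $G(6g(w))\le\kappa^3G(g(w))$, the profile $N$ meets the hypothesis of Lemma 7.

Both events hold with probability at least $1-2e^{-L}=1-\delta$. Because $T\ge1$, Lemma 6 supplies the schedule required by Lemma 7, with duration at most $\min\{T,b\}$. The trial with $\Delta_i\le\varepsilon-\gamma(W)$ therefore completes epoch $W$ by time $T$, where it reports a loss of at most $\ell^\star+\varepsilon$. □

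For the lower bound, we hide a good trial in $\Omega(\log^3B)$ different ways and show that the costs of finding it add up.

*Proof of Theorem 3.* Let $M=2^k$ be the largest power of two with $3024M^4/\sigma^2\le B$. Set $T=5M^2$, $z_0=M^{-4}$ and $\varepsilon=z_0/8$. In the *null problem*, each trial draws $U$ uniformly from $[0,1]$ and has constant loss $\max\{U,z_0\}$. Say that it belongs to *band* $j$ if $U\in(2^{-j},2^{1-j}]$.

A *scenario* is a triple $(j,u,q)$, where $1\le j\le k$, and $u\in[M,M^2]$ and $q\in[1,M]$ are powers of two. There are at least $k^3$ scenarios. Define
$$r=\frac{M^4}{uq},\qquad \alpha=\frac{2^{-j}}{r},\qquad D=\frac uq,\qquad W=\Big\lfloor\frac{T-3D}{\sigma}\Big\rfloor.$$
Then $r\ge1$, $\alpha\ge z_0$, $1\le D\le M^2$, $W>u$, and $T-\sigma W\le4D$.

In the scenario, each trial in band $j$ is independently *marked* with probability $1/r$. A marked trial reports $U$ before epoch $u$, then $z_0/4$ before epoch $W$, and 0 from epoch $W$ on. All other trials behave as in the null problem. Success requires a marked trial to complete epoch $W$.

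*Every scenario is feasible.* We have $\ell^\star=0$ and $\max\{\alpha,z\}\le G(z)\le\alpha+z$ for $z\in(0,1]$, so $F$ is 3-doubling. For $w\ge1$, take $\gamma(w)$ to be $2^{1-j}$, $z_0/4$ and 0 on the three ranges above.

Use parallelism 1 on $[0,1)$, $q$ on $[1,u)$, and $W$ on $[u,W)$. An epoch at parallelism $p$ takes time $\sigma+(1-\sigma)/p$ and costs between $\sigma p$ and $p$. The duration is thus at most $\sigma W+D+2\le T$. Since $G(2^{1-j})=2^{1-j}$ and $G(z_0/4)=a(W)=\alpha$,
$$H\le\frac1\alpha+2ruq+W^2\le\frac{28M^4}{\sigma^2}.$$
Lemma 5 gives $B^\star\le108H\le B$.

*Every universal policy is expensive.* Let such a policy have budget $B'$. Call a trial *punctual for $(u,q)$* if it completes epoch $u$ by time $\sigma u+4D$. Every epoch takes time at least $\sigma$, so a successful trial is punctual.

Couple the scenario with the null problem by using the same values of $U$ and the same policy randomness. The two runs agree until a marked trial first completes epoch $u$. If the policy succeeds, this happens by time $\sigma u+4D$. The marks are independent of the null run, so
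$$\frac12\le\frac{uq}{M^4}\ \mathbb E_{\rm null}\,\#\{\text{trials in band }j\text{ that are punctual for }(u,q)\}.\tag{4}$$

A punctual trial $i$ with schedule $p_i$ satisfies $(1-\sigma)\int_0^udw/p_i(w)\le4D$. Let $c_{i,u}$ be its cost between progress $u/2$ and $u$. By the Cauchy–Schwarz inequality,
$$c_{i,u}\ge\sigma\int_{u/2}^up_i(w)\,dw\ge\frac{\sigma(u/2)^2}{\int_{u/2}^udw/p_i(w)}\ge\frac{\sigma(1-\sigma)}{16}\,uq.$$
Fix $i$ and $u$. The values of $q$ are powers of two, so the sum of $uq$ over those for which $i$ is punctual is at most $32c_{i,u}/(\sigma(1-\sigma))$.

Each trial lies in at most one band, and the intervals $(u/2,u]$ are disjoint, so $\sum_{i,u}c_{i,u}\le B'$. Summing (4) over all scenarios gives
$$\frac{k^3}2\le\frac{32B'}{\sigma(1-\sigma)M^4}.$$
Since $M^4=\Theta_\sigma(B)$ and $k=\Theta(\log B)$, the theorem follows. □

We prove the three parts of Theorem 4 in turn. In (a) and (b), $F$ is uniform on $[0,1]$, so Lemma 5 gives $B^\star\le48H$. Both parts use the problem $\ell(x,w)=\max\{\Delta,\gamma(w)\}$, which lies in $\mathcal P(F,\gamma)$.

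*Proof of Theorem 4(a).* The constant scaling function is $\lambda_\sigma$ with $\sigma=1$. Take a large integer $M$ and put $T=\sigma M+2$. Let $\varepsilon=M^{-1}$ if $\sigma=1$, and $\varepsilon=M^{-2}$ if $\sigma<1$. Set $\gamma(w)=2\varepsilon$ for $1\le w<M$, and $\gamma(w)=0$ for $w\ge M$.

In (1), take $W=M$ and use one resource in the first epoch. Afterwards use one resource if $\sigma=1$, and $M$ resources otherwise. The duration is at most $T$, and $H\le3/\varepsilon$. So the problem is feasible for $B=144/\varepsilon$.

A successful trial has $\Delta\le\varepsilon$ and completes $M$ epochs. It must therefore finish its first epoch by time $T-\sigma(M-1)\le3$. A cluster of size $R$ can do this for at most $3R$ trials, and nothing is known about a trial before its first report. The success probability is thus at most $3R\varepsilon$. Hence $RT\ge\sigma M/(6\varepsilon)$, which gives both bounds. □

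*Proof of Theorem 4(b).* For an integer $s\ge3$, set
$$\lambda(p)=p^{1/s},\quad M=2^s,\quad T=s+1,\quad K=\lceil16\rho T\rceil,\quad\varepsilon=M^{-K}/2.$$
Let $I\subset\{1,\dots,K\}$ have $s$ elements, and put $W=2^{\max I}$. For $1\le w<W$, let $i(w)$ be the least $i\in I$ with $2^i>w$, and set $\gamma(w)=M^{-i(w)}$. Set $\gamma(w)=0$ for $w\ge W$.

Use one resource in the first epoch and $M^{i(w)}$ resources afterwards, which gives speed $2^{i(w)}$. Each of the $s+1$ pieces takes time at most 1 and contributes at most 1 to the integral in (1). So $H\le T/\varepsilon$, and every choice of $I$ is feasible for $B=48T/\varepsilon$.

Consider a bracket of cost $c$ that runs for time at most $\rho T$. The progress of its survivors is deterministic. It can succeed only if a trial with $\Delta\le\varepsilon$ completes epoch $W$. It evaluates at most $c$ trials, so its success probability is always at most $\varepsilon c$.

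For each $i$ such that the bracket completes epoch $2^i$, let $n_i$ be the number of trials that do so. Let $\tau_i$ be the time it spends between progress $2^{i-1}$ and $2^i$. Call $i$ *slow* if $\tau_i>1/8$. At most $8\rho T\le K/2$ indices are slow.

Suppose that some $i\in I$ is not slow. If the bracket does not complete epoch $2^i$, it fails. Otherwise, the $n_i$ trials are chosen from earlier reports, which depend on $\Delta$ only through $\max\{\Delta,M^{-i}\}$. The success probability is then at most $n_i\varepsilon M^i$. Resources equal speed to the power $s$, so Jensen's inequality gives
$$c\ge n_i\tau_i\Big(\frac{2^{i-1}}{\tau_i}\Big)^s\ge n_iM^{i-1}8^{s-1}\ge n_iM^{i+1}.$$
The success probability is therefore at most $\varepsilon c/M$.

Now choose $I$ uniformly at random. All its elements are slow with probability at most $2^{-s}=1/M$. The bracket's average success probability is thus at most $2\varepsilon c/M$. By a union bound, a portfolio with budget $B'$ has average success probability at most $2\varepsilon B'/M$. It needs
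$$B'\ge\frac M{4\varepsilon}=B\cdot\frac{2^s}{192(s+1)}.$$
The claim follows because $\log B=\Theta(\rho s^2)$. □

*Proof of Theorem 4(c).* For an integer $J\ge2$, set
$$E=J^4,\quad q=J^{-3},\quad\alpha=J^{-4},\quad T=3J,\quad\varepsilon=\alpha/8,\quad\lambda(p)=\min\Big\{2,\,1+\frac{p-1}E\Big\}\ \ (p\ge1).$$
The null problem has three kinds of trials.

* With probability $1/2$, the loss is the constant $\max\{U,\alpha\}$, where $U$ is uniform on $[0,1]$.
* With probability $q$ for each $s\in\{2,4,\dots,2J\}$, the trial has *type* $s$. It reports $q$ at epochs $s$ and $s+1$, and 1 at all other epochs.
* With the remaining probability, which is at least $1/4$, the loss is always 1.

In scenario $s$, put $W=2T-s$ and make two changes. Trials of type greater than $s$ always report 1. Trials of type $s$ report $q$ from epoch $s$ on, unless they are *marked*, which happens independently with probability $1/J$. A marked trial reports $q$ at epoch $s$, then $\alpha/4$ before epoch $W$, and 0 from epoch $W$ on.

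*Every scenario is feasible.* We have $\max\{\alpha,z/2\}\le G(z)\le\alpha+2z$ for $z\in(0,1]$, so $F$ is 9-doubling. Take $\gamma(w)=1$ for $w<s$, $\gamma(s)=q$, $\gamma(w)=\alpha/4$ for $s<w<W$, and $\gamma(w)=0$ afterwards. Use one resource on $[0,s)$ and $E+1$ resources on $[s,W)$. The duration is $s+(W-s)/2=T$, and
$$H\le\frac s\alpha+\frac{G(q)}\alpha E+WE\le10J^5.$$
By Lemma 5, all scenarios are feasible for $B=9720J^5$.

*Every universal policy is expensive.* Let such a policy have budget $B'$. The *lead* of a trial is its progress minus the current time. Call a trial *fast* once its lead has reached $1/2$. Since $\lambda(p)-1\le p/E$, becoming fast costs at least $E/2$. So at most $A=2B'/E$ trials become fast.

Speeds never exceed 2. Success in scenario $s$ therefore requires a marked trial to complete epoch $s+1$ by time $s+1/2$. By then, the run has departed from the coupled null run. The first differing report arises in one of three ways.

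1. A marked trial of type $s$ completes epoch $s+1$. That trial is fast.
2. An unmarked trial of type $s$ completes epoch $s+2$. Its lead is at least $3/2$. An epoch adds at most $1/2$ to the lead, so the trial was already fast on completing epoch $s$.
3. A trial of type $s'>s$ completes epoch $s'$. It is fast by that moment.

In cases 2 and 3, a trial that has a type becomes fast in the null run while all its earlier reports equal 1. Given such reports, or none, a trial has a type with probability at most $Jq/(1/4)=4/J^2$. Summing over the trials in the order in which they become fast bounds the probability of these two cases by $4A/J^2$.

The marks are independent of the null run, and each trial has at most one type. The probabilities of case 1 therefore sum to at most $A/J$ over all $J$ scenarios.

The average success probability is thus at most $5A/J^2$. It is at least $1/2$, so $B'\ge EJ^2/20=J^6/20=\Omega(B^{6/5})$. □

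## REFERENCES

[1] Y. Abbasi-Yadkori, P. L. Bartlett, V. Gabillon, A. Malek, and M. Valko. 2018. Best of both worlds: Stochastic & adversarial best-arm identification. In *COLT*.

[2] G. M. Amdahl. 1967. Validity of the single processor approach to achieving large scale computing capabilities. In *AFIPS Spring Joint Computer Conference*.

[3] P. L. Bartlett, V. Gabillon, and M. Valko. 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *ALT*.

[4] R. P. Brent. 1974. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21, 2.

[5] L. Dunlap, K. Kandasamy, U. Misra, R. Liaw, M. Jordan, I. Stoica, and J. E. Gonzalez. 2021. Elastic hyperparameter tuning on the cloud. In *SoCC*.

[6] C. Fiegel, V. Gabillon, and M. Valko. 2020. Adaptive multi-fidelity optimization with fast learning rates. In *AISTATS*.

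[7] K. Jamieson and A. Talwalkar. 2016. Non-stochastic best arm identification and hyperparameter optimization. In *AISTATS*.

[8] Z. Karnin, T. Koren, and O. Somekh. 2013. Almost optimal exploration in multi-armed bandits. In *ICML*.

[9] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. 2018. Hyperband: A novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research* 18.

[10] L. Li, K. Jamieson, A. Rostamizadeh, E. Gonina, J. Ben-Tzur, M. Hardt, B. Recht, and A. Talwalkar. 2020. A system for massively parallel hyperparameter tuning. In *MLSys*.

[11] Z. Li, C. Zhu, A. Mukhopadhyay, M. Harchol-Balter, and B. Berg. 2026. BOA Constrictor: Squeezing performance out of GPUs in the cloud via budget-optimal allocation. arXiv:2602.01404.

[12] R. Liaw, R. Bhardwaj, L. Dunlap, Y. Zou, J. E. Gonzalez, I. Stoica, and A. Tumanov. 2019. HyperSched: Dynamic resource reallocation for model development on a deadline. In *SoCC*.

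[13] J. R. Lorch and A. J. Smith. 2001. Improving dynamic voltage scaling algorithms with PACE. In *SIGMETRICS*.

[14] M. Luby, A. Sinclair, and D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 4.

[15] U. Misra, R. Liaw, L. Dunlap, et al. 2021. RubberBand: Cloud-based hyperparameter tuning. In *EuroSys*.

[16] M. Streeter. 2019. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285.

[17] B. Thananjeyan, K. Kandasamy, I. Stoica, M. I. Jordan, K. Goldberg, and J. E. Gonzalez. 2021. Resource allocation in multi-armed bandit exploration: Overcoming sublinear scaling with adaptive parallelism. In *ICML*.

[18] B. Thananjeyan, K. Kandasamy, I. Stoica, M. I. Jordan, K. Goldberg, and J. E. Gonzalez. 2021. PAC best arm identification under a deadline. arXiv:2106.03221.
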